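# Difference-in-Differences on Networks Without Clean Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the total effect of a staggered policy, direct plus spillover, can be learned from one network in which every unit ends up exposed. Effects may be heterogeneous, nonlinear and dynamic, and time effects are unrestricted. We assume that interference decays with distance and that responses are stable in calendar time. For every network and adoption process, we bound the minimax risk above and below by shortest paths through the calendar periods. Two sharp thresholds follow. Suppose adoption is dispersed and the influence of units beyond the nearest $k$ is of order $k^{-a}$. Additional periods improve the rate if and only if $a>1$ when units choose their adoption dates, and if and only if $a>1/2$ when the dates are randomized. We derive exact rates and a rate-optimal rollout schedule. On spatial networks with geometric decay, polylogarithmically many periods suffice for root-$n$ inference.

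## 1 Introduction

Difference-in-differences (DID) learns what would have happened without a policy from units that the policy did not reach. On a network there may be no such units. Spillovers weaken with distance but need not vanish, and once many units have adopted, almost everyone is close to an adopter. The DID contrast then equals the total effect on the treated minus the spillover onto the controls, and it reveals the sign of neither (Mealli and Viviens, 2025).

Sun and Xiao (2025) split the total effect on the treated into a direct part (DATT) and a spillover part (SATT). They allow interference of unlimited range through the approximate neighborhood interference (ANI) condition of Leung (2022a). Their baseline is a unit with zero exposure under a chosen exposure mapping. Such a unit is a clean control only if the mapping is correct, which ANI is meant to avoid assuming. Their appendix sketches a staggered design, and their conclusion leaves open the combination of spillovers with dynamic effects. The underlying question is whether the total effect can be recovered at all without a correct mapping.

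In this paper we answer that question. A control need not be unexposed, provided its exposure does not change. Between two nearby dates, some units have large *quiet* neighborhoods in which nobody adopts, and these units nearly reveal the time effect. Chaining such comparisons links the first period to the last. Each link carries an error from distant adoptions, so a longer chain has better links but more of them. We show that no estimator escapes this trade-off.

Our main result, Theorem 1, bounds the minimax risk on both sides by the length of a best chain. It holds in finite samples for every network, and it allows dynamic effects, dependent adoption and stratum-specific trends. Theorem 2 gives the exact rate under self-selected timing, with threshold $a=1$. Theorem 3 shows that randomized timing lowers the threshold to $a=1/2$, even if every unit has its own arbitrary trend. Theorem 4 gives root-$n$ inference under geometric decay. To our knowledge, these are the first minimax results for the total effect in staggered DID without unexposed units.

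Existing DID methods recover total effects from unexposed units or a correct exposure mapping (Butts, 2021; Xu, 2023; Tagawa, 2026). Celli et al. (2026) and Huber (2026) avoid clean controls by forecasting the time effect. Leung (2022b) and Faridani and Niehaus (2022) obtain polynomial rates by randomizing large spatial clusters. Cortez et al. (2022) use rollouts when outcomes are low-degree polynomials without time effects. Several of our ingredients are borrowed. Comparisons with stayers and near-stayers come from de Chaisemartin and D'Haultfœuille (2020) and de Chaisemartin et al. (2024), and Bellégo et al. (2025) chain short differences. Our weights are the matching weights of Li and Greene (2013), applied across periods. The design-based view of timing follows Athey and Imbens (2022), and the worst-case analysis over Lipschitz classes is in the spirit of Armstrong and Kolesár (2021).

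Section 2 sets up the problem and Section 3 treats identification. Section 4 defines the estimators, Section 5 states the main theorems, and Section 6 closes. All proofs are in the Appendix.

## 2 Problem Setup

Units $\mathcal N_n=\{1,\dots,n\}$ are linked by a network $\boldsymbol A$ and have covariates $\boldsymbol X$. Both are held fixed. Let $n(i,s)$ be the number of units within distance $s$ of $i$.

Periods are $t=0,\dots,T$. Unit $i$ adopts at date $E_i\in\{1,\dots,T,\infty\}$, and $D_{it}=\mathbf 1\{E_i\le t\}$. We call the full array $\boldsymbol D$ the *schedule*. The history at date $t$ lists current and lagged treatments:
$$H_t=(\boldsymbol D_t,\boldsymbol D_{t-1},\dots,\boldsymbol D_{t-T})\in\mathcal H=\{0,1\}^{n\times(T+1)}.$$
Here $\boldsymbol D_t=\boldsymbol 0$ for $t\le0$, so $H_0=\boldsymbol 0$. Potential outcomes are $Y_{it}(h)$ for $h\in\mathcal H$. We observe $\boldsymbol D$ and $Y_{it}=Y_{it}(H_t)$.

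### 2.1 Motivation

Suppose adoption dates are scattered evenly over the network. Halfway through the rollout, the largest untreated neighborhood has of order $\log n$ units. At the end there is none. In any single period, however, only a share $1/T$ of units adopt, so quiet neighborhoods with of order $T\log n$ units exist. Staggering thus supplies much better controls, each valid for a short time.

### 2.2 Causal estimand of interest

For a subpopulation $\mathcal M_n$ of size $m_n$, the total effect is
$$\tau=\frac1{m_n}\sum_{i\in\mathcal M_n}\tau_i,\qquad \tau_i=\mathbb E[Y_{iT}(H_T)-Y_{iT}(\boldsymbol 0)\mid\boldsymbol D].$$
For the treated units, $\tau$ is the exposure-free counterpart of the sum of DATT and SATT in Sun and Xiao (2025). If everyone adopts and $\mathcal M_n=\mathcal N_n$, it is the effect of the entire rollout.

## 3 Identification of the total effect

**Assumption 1 (Parallel Trends at Every History).** The units are partitioned into known strata. For each unit $i$ in stratum $C$, each $t$ and each $h$,
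$$\mathbb E[Y_{it}(h)\mid\boldsymbol D]=f_i(h)+\lambda_{Ct}.$$
The schedule has a known law $P$, under which $f$, $\lambda$ and $\mathcal M_n$ are nonrandom.

The response $f_i$ includes the unit's fixed effect and may depend on $(\boldsymbol X,\boldsymbol A)$ in any way. The assumption is stronger than parallel trends for untreated outcomes. Effects may vary with the time since any unit adopted, but not otherwise with the calendar date. Two cases matter.

- **Self-selected timing.** We condition on the realized schedule, so $P$ is a point mass. Units may select on their fixed effects and on their gains.
- **Randomized timing.** $P$ is the assignment law given $(\boldsymbol X,\boldsymbol A)$. Strata may be single units, which allows arbitrary network confounding of trends.

**Assumption 2 (Approximate Neighborhood Interference).** Each unit has known exposure mappings $G_i^0,\dots,G_i^S$ on $\mathcal H$. The mapping $G_i^0$ is constant, and $G_i^s$ is a function of $G_i^{s+1}$. For known numbers $\gamma(0)\ge\dots\ge\gamma(S)=0$,
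$$G_i^s(h)=G_i^s(h')\quad\Longrightarrow\quad|f_i(h)-f_i(h')|\le\gamma(s).$$

The finest mapping may be the whole history, so no low-dimensional mapping has to be correct.

**Example 1.** Let $G_i^s$ record the treatments of units at distance less than $s$ from $i$ over the latest $s$ periods. Consider the dynamic peer effects model
$$Y_{it}=\beta\sum_jW_{ij}Y_{j,t-1}+b_i(\boldsymbol D_t)+\nu_t+e_{it}.$$
Here $0<\beta<1$, $W$ is row-stochastic and supported on links, $\nu_t$ is bounded, and $\mathbb E[e_{it}\mid\boldsymbol D]=0$. Each $b_i$ is an arbitrary function of own and neighbors' treatments whose range has length at most one. Backward substitution gives Assumptions 1 and 2 with one stratum and $\gamma(s)=\beta^{s-1}/(1-\beta)$ for $s<S=\max(n,T)+1$.

**Assumption 3 (Moments).** Given $\boldsymbol D$, the covariance matrix of the errors $\varepsilon_{it}=Y_{it}-f_i(H_t)-\lambda_{Ct}$ has eigenvalues at most $\sigma^2$, where $\sigma>0$. Also $|f_i|\le M$ and $|\lambda_{Ct}|\le M$ for some $M\ge\gamma(0)$. Under self-selected timing we allow $M=\infty$.

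### 3.1 The distance between two periods

Let $P_{it}^s(g)=P(G_i^s(H_t)=g)$ be the generalized propensity score at resolution $s$. The *overlap* of periods $u$ and $v$ in stratum $C$ is
$$\omega_C^s(u,v)=\frac1{|C|}\sum_{i\in C}\sum_g\min\{P_{iu}^s(g),P_{iv}^s(g)\}.$$
It equals one at $s=0$ and is nonincreasing in $s$. Under self-selected timing it is the share of units whose exposure is the same at both dates.

For $\eta\in(0,1]$, let $s_C(u,v;\eta)$ be the largest $s$ with $\omega_C^s(u,v)\ge\eta$. Join every pair of periods by an edge of length $\gamma(s_C(u,v;\eta))$. Let $L_C(\eta)$ be the length of a shortest path from $0$ to $T$, and set
$$L(\eta)=\sum_C\pi_CL_C(\eta),\qquad\pi_C=\frac{|C\cap\mathcal M_n|}{m_n}.$$
This quantity can be computed before any outcome is seen.

### 3.2 The identified set

Define $\delta_i(h,h')=\gamma(\max\{s:G_i^s(h)=G_i^s(h')\})$. Because the mappings are nested, $\delta_i$ is a pseudometric. Assumption 2 says exactly that $f_i$ is 1-Lipschitz for $\delta_i$.

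Under self-selected timing, write $\mu_{it}=\mathbb E[Y_{it}\mid\boldsymbol D]$ and $\Delta\mu=m_n^{-1}\sum_{i\in\mathcal M_n}(\mu_{iT}-\mu_{i0})$. Give the directed edge $u\to v$ the weight
$$U_C(u,v)=\min_{i\in C}\{\mu_{iv}-\mu_{iu}+\delta_i(H_u,H_v)\}.$$
Let $U_C^*(u,v)$ be the least total weight of a directed path from $u$ to $v$.

**Proposition 1.** *Let timing be self-selected and $M=\infty$. The means $(\mu_{it})$ are compatible with Assumptions 1 and 2 if and only if no stratum has a cycle of negative weight. In that case the sharp identified set for $\tau$ is*
$$\Big[\Delta\mu-\sum_C\pi_CU_C^*(0,T),\ \ \Delta\mu+\sum_C\pi_CU_C^*(T,0)\Big].$$
*Its width is at most $2L(1/n)$, with equality when $\mu\equiv0$.*

The cycle condition is therefore the complete testable implication of the two assumptions for mean outcomes.

## 4 Estimation

### 4.1 The chained overlap estimator

Fix $\eta$. For an edge $(u,v)$ in stratum $C$, put $s=s_C(u,v;\eta)$. For $t\in\{u,v\}$ define
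$$w_{it}=\frac{\min\{P_{iu}^s(g),P_{iv}^s(g)\}}{P_{it}^s(g)}\quad\text{evaluated at }g=G_i^s(H_t).$$
These weights give the two periods the same exposure distribution. We estimate $\lambda_{Cv}-\lambda_{Cu}$ by
$$\hat\Delta_C(u,v)=\frac{\sum_{i\in C}(w_{iv}Y_{iv}-w_{iu}Y_{iu})}{|C|\,\omega_C^s(u,v)}.$$
In each stratum choose a shortest path $\Gamma_C$ from $0$ to $T$ that repeats no period. The estimator is
$$\hat\tau_\eta=\frac1{m_n}\sum_{i\in\mathcal M_n}(Y_{iT}-Y_{i0})-\sum_C\pi_C\sum_{(u,v)\in\Gamma_C}\hat\Delta_C(u,v).$$

### 4.2 Averaging within blocks

In long panels, averaging over adjacent periods reduces noise. Consider self-selected timing, one stratum and $\mathcal M_n=\mathcal N_n$. Choose a resolution $s$ and disjoint intervals of periods $J_0=\{0\},J_1,\dots,J_K=\{T\}$ in increasing order.

Let $\bar Y_{ik}$ be the mean of $Y_{it}$ over $J_k$. Let $Q_k$ be the set of quiet units, those for which $G_i^s(H_t)$ is constant on $J_{k-1}\cup J_k$. Define
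$$\hat\Delta_k=\frac1{|Q_k|}\sum_{i\in Q_k}(\bar Y_{ik}-\bar Y_{i,k-1}),\qquad\hat\tau^Q=\frac1n\sum_i(Y_{iT}-Y_{i0})-\sum_{k=1}^K\hat\Delta_k.$$
This estimator needs no propensity score or outcome model.

**Proposition 2.** *Under Assumptions 1–3, if every $|Q_k|\ge qn$, then*
$$|\mathbb E\hat\tau^Q-\tau|\le K\gamma(s),\qquad\operatorname{Var}(\hat\tau^Q)\le\frac{9\sigma^2}{qn}\sum_{k=0}^K\frac1{|J_k|}.$$

## 5 Asymptotic theory

### 5.1 The minimax risk on any network

Let $R_n=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$. The infimum is over all estimators, and the supremum is over all $f$, $\lambda$ and error laws that satisfy Assumptions 1–3.

Let $\bar s$ be the highest resolution used by $\hat\tau_\eta$. Let $\Lambda$ be any number such that
$$\operatorname{Var}_P\Big(\sum_i\psi_i\Big)\le\Lambda\sum_i\mathbb E_P\psi_i^2$$
for every $t$ and all functions $\psi_i$ of $G_i^{\bar s}(H_t)$. Under self-selected timing we take $\Lambda=0$ and read $M\sqrt\Lambda$ as zero. If the exposures have a dependency graph, one plus its maximum degree is a valid $\Lambda$. This covers peer effects of finite range in adoption.

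**Theorem 1.** *Under Assumptions 1–3, let $\eta_0=1/\{4nT(T+1)\}$. For every $\eta\in(0,1]$,*
$$\frac34L(\eta_0)\ \le\ R_n\ \le\ \sup\mathbb E|\hat\tau_\eta-\tau|\ \le\ L(\eta)+\frac{4(T+1)(\sigma+M\sqrt\Lambda)}{\sqrt{m_n\eta}}.$$
*Moreover, at $f=\lambda=0$, any confidence interval with uniform coverage $1-\alpha$ has length at least $2L(\eta_0)$ with probability at least $3/4-2\alpha$.*

Apart from the sampling term and a constant, the two bounds differ only in the overlap cutoff. The lower bound holds even without outcome noise. The upper bound uses the covariance condition one period at a time, so it allows arbitrary serial correlation. By Markov's inequality, dividing it by $\alpha$ gives the half-width of a valid interval.

### 5.2 Two thresholds

Let $\mathcal B_i(k)$ be the $k$ units nearest to $i$, with ties broken in a fixed order.

**Assumption 4 (Decay in Neighborhood Size).** For $0\le k\le n$, $G_i^k$ records the current treatments in $\mathcal B_i(k)$. For some $a>0$, $\gamma(k)=(k+1)^{-a}$ when $k<n$, and $\gamma(n)=0$. No unit belongs to more than $C_0k$ of the sets $\mathcal B_1(k),\dots,\mathcal B_n(k)$.

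The last condition holds on any connected network with $\max_in(i,s+1)\le C_0\min_in(i,s)$ for all $s$. On such a network, the decay condition says, up to constants, that units beyond distance $s$ have influence at most $n(i,s)^{-a}$.

Put $N=nT^{1-2a}$ and define
$$\rho(n,T)=\begin{cases}(\log n)^{-a},&a\le1,\\[4pt]T^{1-a}\{\log(e+N)\}^{-a}+(nT)^{-(a-1)/(2a)},&a>1.\end{cases}$$

**Theorem 2 (self-selected timing).** *Suppose Assumptions 1–4 hold with one stratum, $\mathcal M_n=\mathcal N_n$ and $2\le T\le n/\log^2n$. For each $\epsilon>0$ there are positive constants $c_1,c_2,n_0$, depending only on $(a,\sigma,C_0,\epsilon)$, such that for $n\ge n_0$,*
$$c_1\,\rho(n,T)\le R_n\le c_2\{\rho(n,T)+n^{-1/2}\}$$
*for at least a fraction $1-\epsilon$ of the schedules $(E_i)\in\{1,\dots,T\}^n$. The estimator $\hat\tau^Q$ attains the upper bound.*

When $a\le1$, a nearly linear number of adoption dates gives the same rate as two. When $a>1$, the risk falls polynomially in $T$, and $\rho$ is the exact rate for $T\le n^{1/(a-1)}$. Within the range of the theorem, the root-$n$ rate is attainable if and only if $a>1$ and $T\gtrsim n^{1/(a-1)}$.

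Now let the adoption dates be independent with $P(E_i\le t)=p_t$. Write $p_t=\sin^2\theta_t$ with $\theta_t\in[0,\pi/2]$, and define
$$\Phi=\begin{cases}\theta_T^{2a},&a\le1/2,\\[4pt]\sum_{t=1}^T(\theta_t-\theta_{t-1})^{2a},&a>1/2.\end{cases}$$

**Theorem 3 (randomized timing).** *Suppose Assumptions 1–4 hold with $\mathcal M_n=\mathcal N_n$, and $n^{-1/(9+6a)}\le\theta_t-\theta_{t-1}\le\pi/3$ for all $t$. Then, for every partition into strata and all large $n$,*
$$R_n\asymp(\log n)^{-a}\,\Phi,$$
*with constants depending only on $(a,\sigma,M,C_0)$. The estimator $\hat\tau_\eta$ with $\eta=n^{-1/4}$ attains this rate.*

The rate is the same whether trends are common or unit-specific. For $a>1/2$ and $p_T=1$, Jensen's inequality shows that $\Phi$ is minimized by the S-shaped rollout $p_t=\sin^2(\pi t/2T)$. This rollout spaces the periods equally in the Fisher metric, a principle familiar from path sampling (Gelman and Meng, 1998). For the linear rollout $p_t=t/T$, we have $\theta_t-\theta_{t-1}\asymp\{T\min(t,T+1-t)\}^{-1/2}$. Table 1 follows.

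**Table 1.** Order of $(\log n)^aR_n$ for $2\le T\le n^{1/(9+6a)}$.

| Timing | $a\le1/2$ | $1/2<a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|---|
| Self-selected, typical schedule | $1$ | $1$ | $1$ | $T^{1-a}$ |
| Randomized, linear | $1$ | $T^{1-2a}$ | $T^{-1}\log T$ | $T^{-a}$ |
| Randomized, S-shaped | $1$ | $T^{1-2a}$ | $T^{-1}$ | $T^{1-2a}$ |

To see why the thresholds differ, consider a chain with $K$ links. Under self-selection a link needs a quiet neighborhood, which has at most about $K\log n$ units. Under randomization it needs only overlapping exposure distributions. The treated share among $k$ units fluctuates by $k^{-1/2}$, so overlap persists up to about $K^2\log n$ units. The accumulated errors are $K(K\log n)^{-a}$ and $K(K^2\log n)^{-a}$.

On a $d$-dimensional lattice with influence $s^{-b}$ beyond distance $s$, staggering therefore helps when $b>d$ under self-selection and when $b>d/2$ under randomization. If neighborhoods grow like $\Delta^s$ and influence decays like $\beta^s$, the conditions are $\beta\Delta<1$ and $\beta^2\Delta<1$.

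**Remark.** Errors accumulate because ANI allows nonlinear interactions. Suppose instead that $|f_i(\boldsymbol d)-f_i(\boldsymbol d')|\le\sum_jc_{ij}|d_j-d'_j|$ with $\sum_{j\notin\mathcal B_i(k)}c_{ij}\le\gamma(k)$. Each unit adopts only once. With one block per period, the bias of $\hat\tau^Q$ is then at most $\gamma(k)/q$, whatever the number of links.

### 5.3 Limiting distribution and variance estimation

Our last result combines spillovers with dynamic effects. Define
$$\hat\tau_i=Y_{iT}-Y_{i0}-\sum_k\hat\Delta_k-\sum_k\frac{n\mathbf 1\{i\in Q_k\}}{|Q_k|}\big(\bar Y_{ik}-\bar Y_{i,k-1}-\hat\Delta_k\big).$$
Let $\hat\sigma^2=n^{-1}\sum_i(\hat\tau_i-\hat\tau^Q)^2$ and $\sigma_n^2=n\operatorname{Var}(\hat\tau^Q)$.

**Theorem 4.** *Suppose Assumptions 1–3 hold with self-selected timing, one stratum, $\mathcal M_n=\mathcal N_n$ and the exposure mappings of Example 1. Let $\gamma(s)\le C_0\beta^s$ and $n(i,s)\le C_0(s+1)^d$ for all $i$ and $s$, where $0<\beta<1$ and $d\ge1$. Let $T\ge(\log n)^{2d}$. Take*
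$$s=\lceil\log n/\log(1/\beta)\rceil,\qquad V=\lceil C_0s^d\rceil,\qquad b=\lceil T/V\rceil,$$
*and split $\{1,\dots,T-1\}$ into blocks of between $b$ and $2b$ periods. For all but a vanishing fraction of the schedules in $\{1,\dots,T\}^n$, the following hold.*

*(a) $\mathbb E|\hat\tau^Q-\tau|=O(n^{-1/2})$.*

*(b) If in addition the errors are independent across units with uniformly bounded fourth moments, and $\liminf\sigma_n^2>0$, then*
$$\frac{\sqrt n(\hat\tau^Q-\tau)}{\sigma_n}\xrightarrow{d}\mathbf N(0,1),\qquad\hat\sigma^2=\sigma_n^2+\frac1n\sum_i(\tau_i-\tau)^2+o_p(1).$$

The usual Wald interval is thus asymptotically valid, and it is exact under constant total effects.

A growing number of periods is necessary. Take a $d$-dimensional torus, $\gamma(s)=\beta^s$ for $s<S$, and a fixed $T$. By a union bound, for most schedules every ball whose size is a large multiple of $\log n$ has an adopter at every date. Every edge then has length at least $\exp\{-O((\log n)^{1/d})\}$. For $d\ge2$, Theorem 1 rules out every polynomial rate.

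## 6 Conclusion

Staggered adoption can replace clean controls. What it reveals about the total effect is governed by a shortest path through the calendar periods. With dispersed adoption, extra periods improve the rate exactly when influence decays faster than the inverse of neighborhood size. Under randomized timing, the boundary is the inverse square root.

The results require responses that are stable in calendar time and a stated bound on decay. Three questions remain open: the exact rate under randomized timing in panels longer than Theorem 3 covers, estimation when the adoption law must be learned, and variance estimation under network-dependent errors.

## Appendix A: Proofs of Results

We begin with two lemmas. The first is the extension of McShane (1934).

**Lemma 1.** *Suppose finitely many pairs $(h_j,y_j)$ satisfy $|y_j-y_k|\le\delta_i(h_j,h_k)$. Then some 1-Lipschitz function $f_i$ on $\mathcal H$ has $f_i(h_j)=y_j$ for all $j$ and takes values in $[\min_jy_j,\max_jy_j]$.*

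*Proof.* Take the smaller of $\max_jy_j$ and $\min_j\{y_j+\delta_i(h,h_j)\}$. ∎

**Lemma 2.** *Let the adoption dates be independent and uniform on $\{1,\dots,T\}$. Consider $n$ sets of at most $V$ units each, with no unit in more than $r$ of them. Fix a set of at most $x\le2T/3$ dates and put $q=e^{-2xV/T}$. With probability at least $1-e^{-nq/(8r)}$, at least $nq/2$ of the sets have no adoption on those dates.*

*Proof.* Each set has no such adoption with probability at least $(1-x/T)^V\ge q$. We use the following bound of Gavinsky et al. (2015). Suppose $n$ indicators with average mean $p$ are functions of independent variables, each of which enters at most $r$ indicators. Then their sum is at most $(p-z)n$ with probability at most $\exp\{-n\,\mathrm{KL}(p-z\,\|\,p)/r\}$. Take $z=p/2$ and use $\mathrm{KL}(p/2\,\|\,p)\ge p/8$ and $p\ge q$. ∎

### Proof of Proposition 1

Fix a stratum and drop its subscript. By Lemma 1, a vector $\lambda$ is compatible with the means if and only if
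$$|(\mu_{iv}-\lambda_v)-(\mu_{iu}-\lambda_u)|\le\delta_i(H_u,H_v)\quad\text{for all }i,u,v.$$
Equivalently, $\lambda_v-\lambda_u\le U(u,v)$ for all ordered pairs. Summing around a cycle shows that no cycle can be negative. Summing along paths gives
$$-U^*(T,0)\le\lambda_T-\lambda_0\le U^*(0,T).$$

If there is no negative cycle, $U^*$ obeys the triangle inequality. Then $\lambda_t=U^*(0,t)$ and $\lambda_t=-U^*(t,0)$ are both compatible, and they attain the two ends. Convexity gives every value between them. The strata vary independently and $\tau=\Delta\mu-\sum_C\pi_C(\lambda_{CT}-\lambda_{C0})$, so the identified set is as stated.

At $\eta=1/n$, the edge $(u,v)$ has length $\min_{i\in C}\delta_i(H_u,H_v)$. The sum $U(u,v)+U(v,u)$ is at most twice this length. Following a shortest path in both directions bounds the width. When $\mu\equiv0$, $U$ equals the edge length, which gives equality. ∎

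### Proof of Proposition 2

For $i\in Q_k$, the two block means of $f_i(H_t)$ differ by at most $\gamma(s)$. The block means of $\lambda_t$ telescope to $\lambda_T-\lambda_0$. This gives the bias bound.

For $t\in J_k$, the coefficient of $\varepsilon_{it}$ in $\sum_l\hat\Delta_l$ is
$$\frac1{|J_k|}\Big(\frac{\mathbf 1\{i\in Q_k\}}{|Q_k|}-\frac{\mathbf 1\{i\in Q_{k+1}\}}{|Q_{k+1}|}\Big),$$
where one term is absent when $k=0$ or $k=K$. The squares of these coefficients sum to at most $2(qn)^{-1}\sum_k|J_k|^{-1}$. The squared coefficients of the before-after average sum to $2/n\le(qn)^{-1}\sum_k|J_k|^{-1}$. Assumption 3 and $(1+\sqrt2)^2\le9$ give the variance bound. ∎

### Proof of Theorem 1

**Lower bound.** Let $\phi_C(t)$ be the shortest-path distance from $0$ to $t$ at cutoff $\eta_0$. Then $0\le\phi_C\le\gamma(0)$ and
$$|\phi_C(u)-\phi_C(v)|\le\gamma(s_C(u,v;\eta_0)).\tag{1}$$
We construct responses that infer the date from nearby treatments and imitate the time effect $\phi_C$.

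Fix $i\in C$ and $u\ne v$, and put $s=s_C(u,v;\eta_0)$. If $s=S$, let $Z_{iuv}=\mathcal H$. Otherwise let
$$Z_{iuv}=\{h:P_{iu}^{s+1}(g)>P_{iv}^{s+1}(g)\text{ at }g=G_i^{s+1}(h)\}.$$
In the second case,
$$\sum_{i\in C}P(H_u\notin Z_{iuv})\le|C|\,\omega_C^{s+1}(u,v)<|C|\eta_0.$$
Set $Z_{iu}=\bigcap_{v\ne u}Z_{iuv}$, and let $\Omega$ be the event that $H_u\in Z_{iu}$ for all $i$ and $u$. A union bound gives $P(\Omega)\ge1-nT(T+1)\eta_0=3/4$.

Take $h\in Z_{iu}$ and $h'\in Z_{iv}$ with $u\ne v$. If $s<S$, the two defining inequalities are opposite, so $G_i^{s+1}(h)\ne G_i^{s+1}(h')$. Hence $\delta_i(h,h')\ge\gamma(s)$. This also holds if $s=S$, since $\gamma(S)=0$. By (1) and Lemma 1, there is a 1-Lipschitz $f_i$ with values in $[0,\gamma(0)]$ that equals $\phi_C(u)$ on $Z_{iu}$ for every $u$.

Consider the parameters $(f,-\phi)$, $(-f,\phi)$ and $(0,0)$, with the same schedule and the same errors. On $\Omega$ all three produce identical data, and their total effects are $L(\eta_0)$, $-L(\eta_0)$ and $0$. The risks of any estimator at the first two therefore sum to at least $2L(\eta_0)P(\Omega)$. This proves the lower bound.

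For a valid interval, the event that $\Omega$ occurs and the interval misses $L(\eta_0)$ has probability at most $\alpha$. The same is true for $-L(\eta_0)$. The claim about length follows.

**Upper bound.** The before-after average equals $\tau+\sum_C\pi_C(\lambda_{CT}-\lambda_{C0})$ plus an error of $L^2$ norm at most $2\sigma/\sqrt{m_n}$.

Consider an edge $(u,v)$ with resolution $s$ and overlap $\omega\ge\eta$. Let $f_i^s(g)$ be the midpoint of the range of $f_i$ on $\{G_i^s=g\}$. For $t\in\{u,v\}$ write
$$Y_{it}=\{f_i^s(G_i^s(H_t))+\lambda_{Ct}\}+r_{it}+\varepsilon_{it},\qquad|r_{it}|\le\gamma(s)/2.\tag{2}$$
For any function $F$,
$$\mathbb E[w_{it}F(G_i^s(H_t))]=\sum_g\min\{P_{iu}^s(g),P_{iv}^s(g)\}F(g),$$
which is the same at $t=u$ and $t=v$. In particular, $\sum_{i\in C}\mathbb Ew_{it}=|C|\omega$.

The first term of (2) therefore contributes exactly $\lambda_{Cv}-\lambda_{Cu}$ to the mean of $\hat\Delta_C(u,v)$. Along the paths, these means cancel the time effects in the before-after average. The second term contributes at most $\gamma(s)$ in expected absolute value. Summed over edges with weights $\pi_C$, this gives $L(\eta)$.

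It remains to bound the fluctuations of the first and third terms. We group them by period. Each edge gives unit $i$ a coefficient $\pm\pi_Cw_{it}/(|C|\omega)$. Since $w_{it}^2\le w_{it}$ and $\pi_C/|C|\le1/m_n$,
$$\sum_{i\in C}\mathbb E\Big(\frac{\pi_Cw_{it}}{|C|\omega}\Big)^2\le\frac{\pi_C^2}{|C|\omega}\le\frac{\pi_C}{m_n\eta}.$$
A period lies on at most two edges of $\Gamma_C$. Let $c_{it}$ be the sum of the absolute values of the corresponding coefficients. Then $\sum_i\mathbb Ec_{it}^2\le4/(m_n\eta)$.

The errors in period $t$ thus contribute at most $2\sigma/\sqrt{m_n\eta}$ in $L^2$. The first terms form a sum of functions $\psi_i$ of $G_i^{\bar s}(H_t)$ with $|\psi_i|\le2Mc_{it}$. Their standard deviation is at most $4M\sqrt{\Lambda/(m_n\eta)}$. Adding the $T+1$ periods and the before-after error completes the proof. ∎

### Proof of Theorem 2

To count schedules, draw the dates independently and uniformly. All risks are conditional on the draw, and $n$ is large.

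**Upper bound.** Apply Proposition 2 at a resolution $V$. Use Lemma 2 with $r=C_0V$ and a union bound over the at most $n$ links.

*Case $a\le1$.* Use the blocks $\{0\},\{\lfloor T/2\rfloor\},\{T\}$ and $V=\lfloor(\log n)/4\rfloor$. Each link covers at most $2T/3$ dates, so $q\ge n^{-1/3}$. The risk is $O((\log n)^{-a}+n^{-1/3})$.

*Case $a>1$ and $N\ge1$.* Use one block per period and $V=\lfloor T\log(e+N)/8\rfloor$. Then $x=1$ and $q\ge(e+N)^{-1/4}$. We have $nq/V\gtrsim T^{2a-2}N^{1/2}$. This is at least a fixed positive power of $n=NT^{2a-1}$, so $V<n$ and the union bound tends to zero. The bias is $O(T^{1-a}\{\log(e+N)\}^{-a})$. The standard deviation is at most a constant times
$$\sqrt{T/(nq)}\le T^{1-a}N^{-1/2}(e+N)^{1/8},$$
which is of no larger order.

*Case $a>1$ and $N<1$.* Take $V=\lceil(nT)^{1/(2a)}\rceil$. Then $V\to\infty$, $V\le T$ and $V\le n^{1/a}+1$. Split $\{1,\dots,T-1\}$ into blocks of between $b$ and $2b$ periods, where $b=\lceil T/V\rceil$. Each link covers at most $4b\le8T/V$ dates, so $q\ge e^{-16}$ and the union bound again tends to zero. Also $K\le V+1$ and $\sum_k|J_k|^{-1}\le2+V^2/T$. The risk is
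$$O\big(V^{1-a}+n^{-1/2}+V/\sqrt{nT}\big)=O\big((nT)^{-(a-1)/(2a)}+n^{-1/2}\big).$$

**Lower bound.** Let the errors be independent $\mathbf N(0,\sigma^2)$ and fix $c\in(0,1/2]$. We construct responses that track the trend $ct/T$ closely.

*Step 1: the alternative.* A *$k$-spell* of unit $i$ is a maximal interval of periods on which the treatments in $\mathcal B_i(k)$ are constant. Its length $\ell$ is its last period minus its first. Spells at higher levels refine those at lower levels. Since adoption is permanent, $G_i^k(H_u)=G_i^k(H_v)$ exactly when $u$ and $v$ share a $k$-spell.

Call a $k$-spell *bad* if $c\ell/T>\gamma(k)$. Let $\phi_i(t)$ be the first period of the lowest-level bad spell containing $t$. If there is none, let $\phi_i(t)=t$.

Suppose $u$ and $v$ share a $k$-spell $J$. If $J$ lies in a bad spell of level at most $k$, then $\phi_i(u)=\phi_i(v)$. Otherwise $J$ is not bad, and $\phi_i(u)$ and $\phi_i(v)$ both lie in $J$. In either case,
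$$c|\phi_i(u)-\phi_i(v)|/T\le\gamma(k).$$
By Lemma 1, there is an admissible $f_i$ with $f_i(H_t)=c\phi_i(t)/T$.

Set $\lambda_t=-ct/T$ and $x_{it}=t-\phi_i(t)$. The total effect of this alternative, and its Kullback–Leibler divergence from $f=\lambda=0$, are
$$\tau=c\Big(1-\frac1{nT}\sum_ix_{iT}\Big),\qquad\mathrm{KL}=\frac{c^2}{2\sigma^2T^2}\sum_i\sum_{t=1}^Tx_{it}^2.\tag{3}$$

*Step 2: the tracking error.* If the $k$-spell containing $t$ has length at least $y$, it extends at least $\lceil y/2\rceil$ periods to one side of $t$. This has probability at most $2e^{-ky/(2T)}$.

The gap $x_{it}$ is at most the length of the lowest-level bad spell containing $t$. Suppose that length lies in $[y,2y)$, where $y\in\{1,2,4,\dots\}$ and $y\le T$. Put $z=\{T/(2cy)\}^{1/a}\ge1$. Because the spell is bad, its level is at least $\min(n,\lfloor z\rfloor)$. By nesting, the spell containing $t$ at that level also has length at least $y$.

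Using $\lfloor z\rfloor\ge z/2$ and $n/T\ge\log^2n$, we obtain
$$\mathbb Ex_{it}^2\le W:=n^{-10}+8\sum_yy^2e^{-\Xi(y)},\qquad\Xi(y)=\tfrac14(2c)^{-1/a}(y/T)^{1-1/a},$$
where the sum is over powers of two up to $T$. The term $n^{-10}$ covers the values of $y$ with $\lfloor z\rfloor>n$.

*Step 3: reduction.* Suppose $W/T^2$ and $nc^2W/T$ are both below a small constant depending on $(\epsilon,\sigma)$. By (3) and Markov's inequality, $\tau\ge c/2$ and $\mathrm{KL}\le1/2$ with probability at least $1-\epsilon$. For those schedules, Pinsker's inequality bounds the total variation distance between the two models by $1/2$. Their two risks then sum to at least $\tau/2$, so $R_n\ge c/8$.

*Step 4: choice of $c$.* Let $\kappa>0$ be a small constant.

If $a\le1$, take $c=\kappa(\log n)^{-a}$. Then $\Xi(y)\ge\frac14(2c)^{-1/a}\ge10\log n$ for all $y\le T$. Thus $W\lesssim T^2n^{-10}$, and both conditions of Step 3 hold.

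If $a>1$, first take $c=\kappa T^{1-a}\{\log(e+N)\}^{-a}$. Then $\Xi(y)=\Xi(1)y^{1-1/a}$, where
$$\Xi(1)=\tfrac14(2\kappa)^{-1/a}\log(e+N)\ge\log(e+N)\ge1.$$
The sum in $W$ is at most a constant times its first term, so $W\lesssim n^{-10}+e^{-\Xi(1)}$. This is small when $\kappa$ is small. Also $nc^2W/T\lesssim o(1)+\kappa^2N/(e+N)$, so both conditions hold.

Next take $c=\kappa(nT)^{-(a-1)/(2a)}$. Write $\Xi(y)=(y/y_0)^{1-1/a}$ with $y_0=T(2\cdot4^ac)^{1/(a-1)}$. Summing over powers of two gives $W\lesssim n^{-10}+y_0^2$. Hence $W/T^2\to0$ and
$$nc^2W/T\lesssim o(1)+nTc^{2a/(a-1)}=o(1)+\kappa^{2a/(a-1)}.$$
Both conditions hold again. The larger of the last two choices of $c$ is at least $\kappa\rho(n,T)/2$, which finishes the proof. ∎

### Proof of Theorem 3

Let $x=|\theta_v-\theta_u|$. At resolution $k$, the exposure laws in periods $u$ and $v$ are products of $k$ Bernoulli laws. Their Hellinger affinity is
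$$\big\{\sqrt{p_up_v}+\sqrt{(1-p_u)(1-p_v)}\big\}^k=\cos^kx.$$
By Le Cam's inequalities (Tsybakov, 2009, Section 2.4), the overlap lies between half the squared affinity and the affinity:
$$\tfrac12\cos^{2k}x\le\omega_C^k(u,v)\le\cos^kx.\tag{4}$$
This holds for every stratum. We also use $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ and $\cos x\ge e^{-x^2}$ on $[0,\pi/3]$.

Put $\zeta=1/(9+6a)$. Every edge has $x\ge n^{-\zeta}$, and $T\le2n^\zeta$. Hence $\eta_0\ge n^{-2}$ for large $n$. For any $\eta\ge n^{-2}$, (4) gives
$$s_C(u,v;\eta)\le4x^{-2}\log n\le4n^{2\zeta}\log n<n.\tag{5}$$

**Lower bound.** By (5), each edge has length at least $\{x^2/(5\log n)\}^a$ at cutoff $\eta_0$. Along any path from $0$ to $T$, the sum of $x^{2a}$ is at least $\Phi$. For $2a\le1$ this follows from subadditivity. For $2a>1$ it follows from superadditivity, since the path crosses every interval $[t-1,t]$. Theorem 1 gives $R_n\ge\frac34(5\log n)^{-a}\Phi$.

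**Upper bound.** Take $\eta=n^{-1/4}$. If $x\le\pi/3$, then (4) gives $s_C(u,v;\eta)+1\ge(\log n)/(10x^2)$ for large $n$. Such an edge has length at most $(10x^2/\log n)^a$.

For $a>1/2$, consider the path through every period. For $a\le1/2$, move each time to the latest period with $x\le\pi/3$. Since $\theta_T\le\pi/2$, this reaches $T$ in at most three steps, each with $x\le\theta_T$. In both cases $L(\eta)\le3(10/\log n)^a\Phi$.

Each set $\mathcal B_i(\bar s)$ meets at most $C_0\bar s^2$ of the sets $\mathcal B_j(\bar s)$, so we may take $\Lambda=C_0\bar s^2$. By (5), the sampling term in Theorem 1 is $O(n^{3\zeta-3/8}\log n)$. Since $\Phi\ge n^{-2a\zeta}$ and $(3+2a)\zeta=1/3<3/8$, this term is $o((\log n)^{-a}\Phi)$. ∎

### Proof of Theorem 4

**(a)** The choices give $\gamma(s)\le C_0/n$, $K\le V+1$ and $s\lesssim V\lesssim T/V$. Unit $i$ belongs to $Q_k$ whenever no unit at distance less than $s$ adopts on a specified set of at most $4b+s=O(T/V)$ dates.

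Apply Lemma 2 with $r=V$. For all but a vanishing fraction of schedules, every $|Q_k|$ is at least a fixed positive multiple of $n$. Also $\sum_k|J_k|^{-1}\le2+V^2/T=O(1)$. Proposition 2 gives bias $O(V/n)=o(n^{-1/2})$ and $\sigma_n^2=O(1)$.

**(b)** Let $\bar\varepsilon_{ik}$ and $\bar\lambda_k$ denote block means, and define
$$\xi_i=\varepsilon_{iT}-\varepsilon_{i0}-\sum_k\frac{n\mathbf 1\{i\in Q_k\}}{|Q_k|}(\bar\varepsilon_{ik}-\bar\varepsilon_{i,k-1}).$$
Then $\hat\tau^Q-\mathbb E\hat\tau^Q=n^{-1}\sum_i\xi_i$. The $\xi_i$ are independent and centered, and Minkowski's inequality gives $\mathbb E\xi_i^4=O(K^4)$. Since $K^4/n\to0$, Lyapunov's theorem and the bias bound give the normal limit.

Substituting the model into $\hat\tau_i$ gives
$$\max_i|\hat\tau_i-\tau_i-\xi_i|\lesssim K\gamma(s)+\sum_k|\hat\Delta_k-(\bar\lambda_k-\bar\lambda_{k-1})|=O_p(K/\sqrt n)=o_p(1).$$
The effects satisfy $|\tau_i|\le\gamma(0)$. By Chebyshev's inequality,
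$$\frac1n\sum_i\xi_i^2=\sigma_n^2+o_p(1),\qquad\frac1n\sum_i(\tau_i-\tau)\xi_i=o_p(1).$$
Expanding $\hat\sigma^2$ and using $\hat\tau^Q-\tau=o_p(1)$ gives the stated expression. ∎
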